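# Phase Transitions and the Limits of Decoupling in the Linear Model with Markov or Hidden Markov Signal Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much signal memory is needed to produce a phase transition in the linear model, and how far the model can be decoupled. The matrix is i.i.d. Gaussian with $m/n\to\delta>1$. The signal is a bounded stationary hidden Markov source whose chain is irreducible and aperiodic with at most $K$ states. Errors are measured in units of the noise variance, and $n\to\infty$ first.

We show that, as $\delta,K\to\infty$, the critical value of $\delta/\ln K$ lies between $1/3$ and $1/2$. Below $1/3$, some Markov sources have a non-vanishing jump in the minimum mean square error (MMSE), and the state evolution of approximate message passing misses the MMSE by a non-vanishing amount. Above $1/2$, both effects tend to zero uniformly over all sources. They are exactly zero once $\delta\ge C\sqrt K\ln(2K)$.

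As a consequence, a decoupled Gaussian channel with arbitrary state information, chosen independently of the noise level, needs order $\ln^2K$ input letters in the worst case. A large multiple of $\ln^2K$ letters reproduces the MMSE function of every source to any prescribed accuracy.

## I. Introduction

A signal $\boldsymbol X\in\mathbb R^n$ is to be recovered from $m$ random linear measurements corrupted by Gaussian noise. If the entries of $\boldsymbol X$ are i.i.d., the limiting mutual information and MMSE are governed by a scalar Gaussian channel. This is the decoupling principle. Using the replica method, Truong [1] predicted that it extends to Markov and hidden Markov signals, provided the scalar channel is given the previous state of the chain. He also presented evidence that approximate message passing (AMP) may be optimal for such signals.

That particular channel cannot be exact in general. At vanishing signal-to-noise ratio, its error is the variance of a symbol given the previous state, whereas the true error is the unconditional variance. We ask how far the prediction can be repaired. Would a different state work, or a channel with a few letters? And for how many measurements does the picture of a continuous MMSE attained by AMP hold for every $K$-state prior?

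### A. Related Work

Decoupling for i.i.d. priors was derived by Tanaka [2] and by Guo and Verdú [3]. The resulting formulas were proved by Reeves and Pfister [4] and by Barbier et al. [5], [6]. Reeves [7] proposed a formula for general priors in terms of their $n$-letter Gaussian-channel information. State evolution for AMP with non-separable denoisers is established in [8], [9].

Phase transitions are controlled by the slope of the MMSE in Gaussian noise. For a $d$-dimensional input, Dytso et al. [10] bounded the derivative of the per-letter MMSE with respect to the noise variance by $d+2$. This excludes transitions for all i.i.d. priors when $m/n>3$. They later improved the bound on the transition width from order $1/d$ to order $1/\sqrt d$ [11]. These bounds degenerate for a source with memory, where $d=n\to\infty$.

For hidden Markov processes, Birch [12] gave finite-window bounds on the entropy rate. Han and Marcus [13] proved analyticity of the entropy rate under positivity assumptions. We know of no earlier bound on the MMSE slope that is uniform over all chains with $K$ states.

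Our example uses the classical random trellis ensemble [14]. Its analysis reduces to a functional of a random walk that is familiar from the random-field Ising chain [15] and from truncated variation [16]. Our converse uses the flipping rule of the Greene–Kleitman chain decomposition [17], which is a discrete form of Pitman's transform [18]. It also uses Wasserstein continuity of entropy in the manner of Polyanskiy and Wu [19].

### B. Main Contributions

All results assume a Gaussian matrix with $m/n\to\delta>1$, equal scale factors, the matched estimator, and a bounded stationary source driven by an irreducible aperiodic chain.

- For large $\delta$ and $K$, non-vanishing MMSE jumps and AMP gaps exist when $\delta\le(\frac13-\epsilon)\ln K$ and do not exist when $\delta\ge(\frac12+\epsilon)\ln K$ (Theorem 2). The converse needs no bound on the mixing time or the amplitude of the source.
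- For $\delta\ge C\sqrt K\ln(2K)$ there is no jump and no gap at all (Theorem 3).
- The number of letters that a decoupled channel needs is of order $\ln^2K$ in the worst case (Theorem 4). With $o(\ln^2K)$ letters, and any state whose law does not depend on the noise level, the predicted MMSE can be wrong by asymptotically half the noise variance (Corollary 5).

The main new ingredient is the converse, Lemma 7, together with the inequality for supermodular functions behind it, Lemma 10. We do not determine the constant within $[\frac13,\frac12]$. We also do not know whether $\sqrt K\ln(2K)$ in Theorem 3 can be replaced by $\ln (2K)$.

### C. Paper Organization

Section II describes the model, and Section III states the results. Section IV constructs the example, and Section V proves the theorems. Appendices A and B prove two inequalities used there. Appendix C derives, by standard methods, the variational formula for our class of priors.

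### D. Notation

Logarithms are natural, and $L=\ln K$. We write $h(\cdot)$ for differential entropy, $|\cdot|$ for the Euclidean norm, and $[n]=\{1,\dots,n\}$. The symbol $Z$ denotes a standard Gaussian vector, independent of the signal, of the dimension that the context requires.

## II. Problem Setting

We consider
$$\boldsymbol Y=\boldsymbol A\boldsymbol X+\sigma\boldsymbol W \tag{1}$$
under the following assumptions.

1. The ratio $m/n$ tends to $\delta>1$.
2. The entries of $\boldsymbol A\in\mathbb R^{m\times n}$ are i.i.d. $\mathcal N(0,1/m)$, and $\boldsymbol W$ is standard Gaussian. The three objects $\boldsymbol A,\boldsymbol W,\boldsymbol X$ are independent.
3. The hidden process $(\Upsilon_t)$ is a stationary, irreducible, aperiodic Markov chain with at most $K$ states. Given the chain, the $X_t$ are independent with laws $P_{X|\Upsilon}(\cdot|\Upsilon_t)$ of bounded support.

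This is the model of [1] with $\beta=1/\delta$ and $S\equiv\sigma^{-2}$. Let $\mathcal S_K$ be the class of sources in assumption 3. A source is *positive Markov* if $X_t$ is an injective function of $\Upsilon_t$ and all transition probabilities are positive.

### A. The Source in Gaussian Noise

Let $I_n(\eta)=I(X_1^n;X_1^n+Z/\sqrt\eta)$. The outputs on the two sides of a cut are independent given one hidden state, so their mutual information is at most $L$. Hence $0\le I_n+I_{n'}-I_{n+n'}\le L$. The rate $i=\lim I_n/n$ therefore exists, and
$$0\le I_n/n-i\le L/n. \tag{2}$$
This also holds for stationary periodic chains.

By the I-MMSE relation [20], $i$ is concave. Lemma 8 will show that it is continuously differentiable on $(0,\infty)$. The function $M=2i'$ is then the limiting per-symbol MMSE, and $0\le M(\eta)\le1/\eta$. Since $\mathcal S_K$ is closed under scaling, any given value of $\eta$ can be normalized to $1$.

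### B. MMSE and State Evolution

Define
$$\mathcal P_\sigma(\eta)=i(\eta)+\psi(\eta),\qquad \psi(\eta)=\tfrac\delta2\big(\sigma^2\eta-1-\ln(\sigma^2\eta)\big).$$
The stationary points of $\mathcal P_\sigma$ are the solutions of
$$1/\eta=\sigma^2+M(\eta)/\delta. \tag{3}$$
Every solution satisfies
$$\sigma^2\le1/\eta\le\sigma^2\delta/(\delta-1). \tag{4}$$

Let $\mathcal E_-(\sigma)$ and $\mathcal E_+(\sigma)$ be the least and greatest values of $M$ on the global minimizers of $\mathcal P_\sigma$. The variables $\sigma$ and $\eta$ interact only through the term $\delta\sigma^2\eta/2$, so the minimizers decrease as $\sigma$ increases. It follows that $\mathcal E_-$ and $\mathcal E_+$ are the left and right limits of one nondecreasing function.

**Proposition 1.** *Under assumptions 1–3, $\frac1nI(\boldsymbol X;\boldsymbol Y|\boldsymbol A)\to\min_\eta\mathcal P_\sigma(\eta)$. Moreover, every limit point of $\frac1n\mathbb E|\boldsymbol X-\mathbb E[\boldsymbol X|\boldsymbol Y,\boldsymbol A]|^2$ lies in $[\mathcal E_-(\sigma),\mathcal E_+(\sigma)]$.*

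This is the formula proposed in [7]. It serves only as a tool here, and it is proved in Appendix C.

The state evolution of AMP with the Bayes denoiser is $1/\eta_{t+1}=\sigma^2+M(\eta_t)/\delta$, started from $\eta_0=0$ with $M(0)=\operatorname{Var}X_1$. It converges to the smallest solution of (3). Let $\mathcal E_{\rm AMP}(\sigma)$ be the value of $M$ there. All our statements about AMP refer to this recursion.

The *jump* and the *gap* of a source are
$$\mathsf J=\sup_\sigma\frac{\mathcal E_+(\sigma)-\mathcal E_-(\sigma)}{\sigma^2},\qquad \mathsf G=\sup_\sigma\frac{\mathcal E_{\rm AMP}(\sigma)-\mathcal E_+(\sigma)}{\sigma^2}.$$
By (4), both lie in $[0,\delta/(\delta-1)]$.

### C. Decoupled Channels

A *$d$-letter channel with state* is a pair $(\mathsf V,\mathsf X)$, where $\mathsf X\in\mathbb R^d$ is square integrable and $\mathsf V$ is arbitrary. Its MMSE function is
$$\tilde M(\eta)=\tfrac1d\,\mathbb E\big|\mathsf X-\mathbb E[\mathsf X\,|\,\mathsf V,\mathsf X+Z/\sqrt\eta]\big|^2 .$$
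Its *predictions* for (1) are the values $\tilde M(\eta)$ at the solutions of (3) with $\tilde M$ in place of $M$. The pair may depend on the source in any way, but not on $\eta$ or $\sigma$.

The *block channel* has $\mathsf V=\Upsilon_0$ and $\mathsf X=X_1^d$. The matched case of Claims 1–3 in [1] uses the block channel with $d=1$.

The best worst-case accuracy with $d$ letters is
$$\mathsf D(K,d)=\sup_{\mathcal S_K}\ \inf_{(\mathsf V,\mathsf X)}\ \sup_{\eta>0}\ \eta\,|\tilde M(\eta)-M(\eta)|.$$

## III. Main Results

### A. Results for Phase Transitions

**Theorem 2.** *Let $\delta,K\to\infty$ with $\delta/\ln K\to\rho\in[0,\infty]$.*

*(a) If $\rho<1/3$, there are positive Markov sources in $\mathcal S_K$ with $\liminf\min(\mathsf J,\mathsf G)\ge j(\rho)>0$. Here $j(0)=1$ and, for $\rho>0$,*
$$j(\rho)^2=4\rho\,\max_{x>0}\,(x\coth x-1-\rho x^2)\ \ge\ 1-4\rho .$$

*(b) If $\rho>1/2$, then $\sup_{\mathcal S_K}\max(\mathsf J,\mathsf G)\to0$.*

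**Theorem 3.** *There is an absolute constant $C$ with the following property. If $\delta\ge C\sqrt K\ln(2K)$, then (3) has a unique solution for every source in $\mathcal S_K$ and every $\sigma$. In particular, $\mathsf J=\mathsf G=0$.*

### B. Results for Decoupling

**Theorem 4.** *Let $K\to\infty$ with $d/\ln^2K\to\kappa\in[0,\infty]$. Then*
$$\tfrac12-(25\kappa)^{1/4}\le\liminf\mathsf D(K,d)\le\limsup\mathsf D(K,d)\le\sqrt{2/\kappa}.$$
*The lower bound holds already for positive Markov sources. The upper bound is achieved by the block channel.*

The function $1/(2\eta)$ has accuracy $1/2$ for every source. In the worst case, a channel with $o(\ln^2K)$ letters is therefore no better than a guess that ignores the source.

**Corollary 5.**

*(a) For every $\delta>3$, some positive Markov source has a discontinuous limiting MMSE, while the prediction of every one-letter channel with state is continuous in $\sigma$.*

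*(b) If $\delta/\sqrt d\to\infty$ and $\delta/\ln K\to0$, there are positive Markov sources in $\mathcal S_K$ for which every $d$-letter prediction misses the limiting MMSE by at least $(\frac12-o(1))\sigma^2$ at some $\sigma$.*

*(c) If $K\to\infty$, $d/\ln^2K\to\infty$ and $\delta/\ln K\to\rho>\frac12$, then the predictions of the block channel are within $o(1)\,\sigma^2$ of $\mathcal E_\pm(\sigma)$, uniformly over $\mathcal S_K$ and $\sigma$.*

Part (a) shows that no choice of state repairs the scalar decoupling of [1].

## IV. Example: A Random Trellis Prior

Write $\Delta(\theta)=2i(1)-i(1+\theta)-i(1-\theta)$. This section proves the following lemma.

**Lemma 6.** *For every $x>0$ there are positive Markov sources in $\mathcal S_K$ with*
$$\liminf_{K\to\infty}L\,\Delta(x/L)\ge\tfrac12(x\coth x-1).$$

### A. Construction

Fix an integer $q\ge2$. Let $\mathsf X$ be uniform on $[0,a]$, and let $p_\eta$ be the density of $\mathsf U=\mathsf X+Z/\sqrt\eta$. Let $\imath_\eta$ be the information density of this scalar channel. Choose $a$ so that $\mathbb E\,\imath_1=\ln q$. Put $V_q=\operatorname{Var}\imath_1$, and let $M_q$ be the scalar MMSE at $\eta=1$.

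As $q\to\infty$ we have $a\to\infty$. Also
$$\imath_1=\text{const}-Z^2/2-\ln(ap_1(\mathsf U)),\qquad ap_1(u)=\mathbb P(u-a\le Z\le u).$$
Both $\mathbb E\ln^2(ap_1(\mathsf U))$ and the Fisher information of $p_1$, which equals $1-M_q$, are $O(1/a)$. Hence
$$V_q\to\tfrac12,\qquad M_q\to1. \tag{5}$$

Let $\nu$ be the largest integer with $\nu^3q^{\nu+1}\le K$. Put $T=\nu^3$ and $\ell=\nu\ln q$, so that $\ell/L\to1$ as $K\to\infty$. A message $w=(w_{1-\nu},\dots,w_T)$ is uniform on $[q]^{T+\nu}$. Its codeword is
$$X_t=c_t(w_{t-\nu},\dots,w_t),\qquad t\in[T],$$
where all labels $c_t(\cdot)$ are i.i.d. uniform on $[0,a]$.

Concatenate independent codewords with a uniform phase. This gives a stationary chain with states $(t,w_{t-\nu},\dots,w_t)$ and uniform stationary law. It has at most $K$ states, and almost surely their labels are distinct.

With $U=X_1^T+Z/\sqrt\eta$, the information rate of this source is $i(\eta)=(H(w)-H(w|U))/T$. Moreover,
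$$H(w|U)=\mathbb E\ln\mathcal Z,\qquad \mathcal Z=\sum_{w'}\frac{p(U|w')}{p(U|w)} .$$
From now on, expectations include the labels.

### B. Reduction to a Random Walk

The variables $y_t=\ln q-\imath_\eta(X_t,U_t)$ are i.i.d. Let $G(\lambda)$ be the maximum of $\sum_j(\sum_{t\in I_j}y_t-\lambda)$ over all families, possibly empty, of disjoint intervals $I_j\subset[T]$. We claim that
$$\mathbb E\,G(\ell+2\ln T)-1\le\mathbb E\ln\mathcal Z\le\mathbb E\,G(\ell-3\ln T)+2\ell+1. \tag{6}$$

*Upper bound.* For a message $w'$, let $D$ be the set of times at which its window differs from that of $w$. Condition on $w$, on the labels along $w$, and on $U$. The term of $w'$ in $\mathcal Z$ then has mean $\prod_{t\in D}e^{-\imath_\eta(X_t,U_t)}$.

If $w'_s\ne w_s$, then $[s,s+\nu]\cap[T]\subset D$. So if $D$ consists of $r(D)$ maximal intervals, at most $q^{|D|-\nu r(D)+2\nu}$ messages produce it. There are at most $T^{2r}$ sets with $r(D)=r$. The conditional mean of $\mathcal Z$ is therefore at most
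$$e^{2\ell}\sum_D\exp\Big(\sum_{t\in D}y_t-\ell\,r(D)\Big)\le e^{2\ell+G(\ell-3\ln T)}\sum_{r\ge0}T^{-r}.$$
Jensen's inequality gives the upper bound.

*Lower bound.* For $I=[u,v]$, let $\mathcal Z_I$ be the part of $\mathcal Z$ coming from messages that agree with $w$ outside $[u,v-\nu]$. There are at least $q^{|I|-\nu}$ such messages, and their codewords agree with that of $w$ outside $I$. Thus $\mathcal Z\ge\prod_j\mathcal Z_{I_j}$ for disjoint intervals.

Let $p_I$ be the density of $U_I$ given the labels and the symbols of $w$ outside $[u,v-\nu]$. Then
$$\ln\mathcal Z_I\ge\sum_{t\in I}y_t-\ell-\Lambda_I,\qquad \Lambda_I=\ln\frac{\prod_{t\in I}p_\eta(U_t)}{p_I(U_I)} .$$
Since $\mathbb Ee^{\Lambda_I}=1$, we have $\mathbb E(\Lambda_I-2\ln T)_+\le T^{-2}$. Summing over the at most $T^2$ intervals proves the lower bound.

### C. Evaluation

Take $\eta\in\{1,1\pm x/L\}$ and $\lambda\sim\ell$, and let $K\to\infty$. By the I-MMSE relation, $\lambda\,\mathbb Ey_t\to\mu\in\{0,\mp xM_q/2\}$. Also $\mathbb Ey_t^2\to V_q$, and $\mathbb E|y_t|^3$ is bounded. We show that
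$$\frac\lambda T\,\mathbb E\,G(\lambda)\to\gamma(\mu):=\frac{\mu}{1-e^{-2\mu/V_q}},\qquad \gamma(0):=\frac{V_q}2. \tag{7}$$

Let $G_t$ be the maximum defining $G(\lambda)$, restricted to $[t]$. Put
$$F_t=\max_{0\le s\le t}(G_s+y_{s+1}+\dots+y_t)-G_t.$$
Then $F_t$ is $F_{t-1}+y_t$ clipped to $[0,\lambda]$, and $G_t-G_{t-1}$ is the overflow $o_t=(F_{t-1}+y_t-\lambda)_+$. Let $u_t=(-F_{t-1}-y_t)_+$ be the underflow.

Choose $\varphi\in C^3(\mathbb R)$, with bounded second and third derivatives, such that
$$\varphi'(z)=\frac{1-e^{-2\mu z/V_q}}{1-e^{-2\mu/V_q}}\quad\text{on }[0,1].$$
For $\mu=0$, take $\varphi'(z)=z$. Then $\varphi'(0)=0$, $\varphi'(1)=1$, and $\frac12V_q\varphi''+\mu\varphi'=\gamma(\mu)$ on $[0,1]$.

By Taylor's formula, $\lambda\varphi((F_{t-1}+y_t)/\lambda)-\lambda\varphi(F_{t-1}/\lambda)$ has mean $(\gamma(\mu)+o(1))/\lambda$, uniformly in $t$. Clipping subtracts $o_t+O((o_t+u_t)^2/\lambda)$ from this increment. To control the error, note that
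$$(o_t+u_t)^2\le\sqrt\lambda\,(o_t+u_t)+|y_t|^3/\sqrt\lambda,\qquad \sum_tu_t=G(\lambda)+F_T-\sum_ty_t .$$
Summing over $t$ gives
$$\frac T\lambda(\gamma(\mu)+o(1))=(1+O(\lambda^{-1/2}))\,\mathbb E\,G(\lambda)+O(\lambda+T\lambda^{-3/2}).$$
Since $T/\lambda^2\to\infty$, this proves (7).

By (6) and (7), with $\mu=xM_q/2$,
$$L\,\mathbb E\,\Delta(x/L)\to\gamma(\mu)+\gamma(-\mu)-2\gamma(0)=\mu\coth(\mu/V_q)-V_q .$$
Fix distinct labels for which $\Delta(x/L)$ is at least its mean. Mix the transition matrix with a small multiple of the uniform one. This keeps the stationary law and makes the source positive Markov. By (2) and the continuity of $I_n$ in the transition matrix, it changes $\Delta(x/L)$ arbitrarily little.

Finally, let $q\to\infty$ sufficiently slowly and use (5). This proves Lemma 6. ∎

## V. Proofs of Main Results

We first state three bounds on the slope of the MMSE, and then deduce the theorems from them.

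**Lemma 7.** *Take any sequence of sources in $\mathcal S_K$ with $K\to\infty$. Along a subsequence, $y\mapsto M(1+y/L)$ converges locally uniformly on $\mathbb R$ to a $\frac12$-Lipschitz function.*

**Lemma 8.** *For every source in $\mathcal S_K$, $i$ is continuously differentiable on $(0,\infty)$. The map $\tau\mapsto M(1/\tau)$ is $C\sqrt K\ln(2K)$-Lipschitz, where $C$ is absolute.*

Lemma 8 is proved in Appendix B. The next lemma is a differential form of the change-of-measure bound in [11].

**Lemma 9.** *For every $d$-letter channel with state, $\tau\mapsto\tilde M(1/\tau)$ is $5\sqrt d$-Lipschitz.*

*Proof.* The function $\tilde M$ is differentiable on $(0,\infty)$. By scaling, it suffices to bound $-\tilde M'(1)$. Let $e$ be the error of the optimal estimator at $\eta=1$. Using that estimator at other values of $\eta$ gives
$$d\,\tilde M(\eta)\le\mathbb E\big[|e|^2\,\eta^{d/2}\exp(-(\eta-1)|Z|^2/2)\big],$$
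with equality at $\eta=1$. Hence $-d\,\tilde M'(1)=\frac12\mathbb E[|e|^2(|Z|^2-d)]$.

Up to sign, $e$ is $Z$ minus its conditional mean. So $\mathbb E|e|^4\le16d(d+2)\le48d^2$. The Cauchy–Schwarz inequality gives $-\tilde M'(1)\le\sqrt{24d}$. ∎

Lemma 7 rests on the following inequality, which is proved in Appendix A. For vectors $a\le a'$ and $c\le c'$, the *mixed difference* of $\Psi$ on $[a,a']\times[c,c']$ is
$$\Psi(a',c')-\Psi(a',c)-\Psi(a,c')+\Psi(a,c).$$

**Lemma 10.** *Let $\Psi:\mathbb R^N\to\mathbb R$ have bounded derivatives up to order three. Suppose that:*

1. *$\partial_j\partial_l\Psi\ge0$ for $j\ne l$;*
2. *changing one coordinate changes $\Psi$ by at most $\omega$;*
3. *for every split of the coordinates into an initial and a final segment, all mixed differences are at most $L$.*

*Then for $\boldsymbol g\sim\mathcal N(\mu\mathbf 1,I_N)$ and every $\mu$,*
$$\frac{d^2}{d\mu^2}\,\mathbb E\Psi(\boldsymbol g)\le N\Big(\frac L2+7\omega\Big).$$

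**Proof of Lemma 7.** We replace the hidden fluctuations of the noise energy by a random variance profile known to the receiver. Lemma 10 then applies to that profile.

*Step 1: a noise with a profile.* Fix $\epsilon\in(0,\frac12)$ and put $b=\lceil L^{3/2}\rceil$. Let $\phi:\mathbb R\to[-2\ln b,2\ln b]$ be smooth and nondecreasing, with compactly supported derivative, and equal to the identity on $[-\ln b,\ln b]$. Define
$$v(g)=\epsilon+(1-\epsilon)\sqrt{2/b}\;\phi(g),\qquad R(g)=\sqrt{(1-\epsilon)b}\;\Omega+\sqrt{v(g)}\,Z\in\mathbb R^b,$$
where $\Omega$ is uniform on the unit sphere and independent of $Z$. For large $K$, $v(g)\in[\epsilon/2,2\epsilon]$.

Let $U(\boldsymbol g)$ be $X_1^{Nb}$ with independent noises $R(g_1),\dots,R(g_N)$ added to its consecutive blocks. Set $\Psi(\boldsymbol g)=-h(U(\boldsymbol g))$. We regard the spherical terms as part of the input and check the hypotheses of Lemma 10.

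1. Up to terms depending on a single coordinate, $h(U)$ is the input–output information. Its derivative in $1/v(g_j)$ is half the MMSE of block $j$. That MMSE is nonincreasing in $1/v(g_l)$, which gives hypothesis 1.
2. The derivative of $h(U)$ in $v(g_j)$ lies in $[0,b/\epsilon]$. Thus hypothesis 2 holds with $\omega=O(\sqrt b\ln b)=o(L)$.
3. Across a cut, $\Psi=I(U_{\rm left};U_{\rm right})-h(U_{\rm left})-h(U_{\rm right})$. The information term lies in $[0,L]$ and is nonincreasing in every $g_j$. This gives hypothesis 3.

*Step 2: comparison with white noise.* Let $\tau=1+O(1/L)$, and take $\boldsymbol g\sim\mathcal N(\mu\mathbf 1,I_N)$ with
$$\mu=\frac{(\tau-1)\sqrt{b/2}}{1-\epsilon}=o(1).$$
We claim that
$$\big|h(X_1^{Nb}+\sqrt\tau Z)+\mathbb E\Psi(\boldsymbol g)\big|=O(N). \tag{8}$$
The implied constant depends only on $\epsilon$ and on the bound for $L|\tau-1|$.

We have $-\mathbb E\Psi(\boldsymbol g)=h(U(\boldsymbol g)\,|\,\boldsymbol g)$. Removing the conditioning costs
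$$I(\boldsymbol g;U(\boldsymbol g))\le N\,\mathbb E\,D\big(\mathcal N(0,v(g_1)I_b)\,\big\|\,\mathcal N(0,\epsilon I_b)\big)=O\big(Nb\,\mathbb E(v(g_1)-\epsilon)^2\big)=O(N).$$

Next we couple the two noises. By Rio [21], a sum of i.i.d. variables with a finite fourth moment can be coupled to a Gaussian of the same mean and variance, with an $L^2$ error bounded uniformly in the number of terms. Put $\zeta=\Omega\cdot Z$ and apply this to $|Z|^2-\zeta^2$, which is chi-squared and independent of $\zeta$. Expanding the square gives
$$|R(g_1)|^2=b+(1-\epsilon)\sqrt{2b}\,g_1+2\sqrt{\epsilon(1-\epsilon)b}\;\zeta+\epsilon\sqrt{2b}\;\zeta'+O_{L^2}(1),$$
where $\zeta,\zeta'$ are standard Gaussians and $g_1,\zeta,\zeta'$ are independent. The main term has law $\mathcal N(b\tau,2b)$. The variable $\tau|Z|^2$ is within $O_{L^2}(1)$ of a variable with the same law.

Both $R(g_1)$ and $\sqrt\tau Z$ are rotation invariant, and $\tau|Z|^2\ge b/2$ except with exponentially small probability. Coupling their radii and giving them a common direction therefore yields a mean squared distance of $O(1/b)$ per block. The two outputs can thus be coupled with mean squared distance $w^2=O(N/b)$.

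Both outputs contain an independent Gaussian component of variance $v_0=\epsilon/2$. So either density $p$ satisfies
$$-\nabla^2\ln p\preceq I/v_0,\qquad \int p\,|\nabla\ln p|^2\le Nb/v_0.$$
Bound the entropy of the other output by its cross-entropy with respect to $p$, and expand $\ln p$ along the coupling. The two entropies differ by at most $w\sqrt{Nb/v_0}+w^2/(2v_0)=O(N)$. This proves (8).

*Step 3: passage to the limit.* Let $\bar h(\tau)=i(1/\tau)+\frac12\ln(2\pi e\tau)$ be the output entropy rate. Combine (8) with Lemma 10 and let $N\to\infty$. For $\tau=1+O(1/L)$ and $\theta=x/L$, we obtain
$$2\bar h(\tau)-\bar h(\tau+\theta)-\bar h(\tau-\theta)\le\frac{\theta^2(L/2+7\omega)}{2(1-\epsilon)^2}+O(1/b)=\frac{x^2+o(1)}{4(1-\epsilon)^2L}.$$

The functions $f_K(y)=L[i(1+y/L)-i(1)]$ are concave and locally uniformly Lipschitz. Pass to a subsequence with limit $f$. Then $L[\bar h(1-y/L)-\bar h(1)]\to f(y)-y/2$. Letting $\epsilon\to0$ gives
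$$2f(y)-f(y+x)-f(y-x)\le x^2/4 .$$
Thus $f$ is concave and $f(y)+y^2/8$ is convex. Hence $f'$ exists and is $\frac14$-Lipschitz. By concavity, $M(1+y/L)=2f_K'(y)\to2f'(y)$ locally uniformly. ∎

**Proof of Theorem 2(b).** Take any sequence of sources and noise levels, and any two solutions of (3) for each. Rescale so that the solutions are $1$ and $1+y/L$. By (4), $\sigma^2\to1$ and $y$ is bounded. By (3) and Lemma 7,
$$(1+o(1))\,\frac\delta L\,|y|=|M(1+y/L)-M(1)|\le\frac{|y|}2+o(1). \tag{9}$$
Since $\rho>\frac12$, this forces $y\to0$. The middle term then tends to zero as well. ∎

**Proof of Theorem 2(a).** Suppose first that $0<\rho<\frac13$. Since $x\coth x-1=x^2/3+O(x^4)$, we have $j(\rho)>0$. The choice $x=1/(2\rho)$ gives $j(\rho)^2\ge1-4\rho$.

Take the maximizing $x$, the sources of Lemma 6, and $\theta=x/L$. The number
$$B=\mathcal P_\sigma(1)-\tfrac12\big(\mathcal P_\sigma(1+\theta)+\mathcal P_\sigma(1-\theta)\big)=\tfrac12\Delta(\theta)+\tfrac\delta4\ln(1-\theta^2) \tag{10}$$
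does not depend on $\sigma$, and $\liminf\delta B\ge j(\rho)^2/16$. For every $\sigma$ we have $\mathcal P_\sigma(1)\ge\min\mathcal P_\sigma+B$, so $1$ is never a minimizer.

By (4), the minimizers exceed $1$ for small $\sigma$ and are below $1$ for large $\sigma$. There is therefore a value $\sigma_0$ with minimizers on both sides of $1$. By monotonicity, all minimizers exceed $1$ when $\sigma<\sigma_0$. By (4), $\sigma_0\to1$ and all minimizers at $\sigma_0$ tend to $1$.

Let $\eta=1/\tau$ be a minimizer at $\sigma_0$. Since $\mathcal P_{\sigma_0}'(\eta)=0$ and $i$ is concave,
$$B\le\mathcal P_{\sigma_0}(1)-\mathcal P_{\sigma_0}(\eta)\le\tfrac\delta2(\tau-1-\ln\tau)=(1+o(1))\tfrac\delta4(\tau-1)^2 .$$
By (3), $M(\eta)=\delta(\tau-\sigma_0^2)$. So the values of $M$ at any two minimizers on opposite sides of $1$ differ by at least
$$(4-o(1))\sqrt{\delta B}\ge j(\rho)-o(1).$$
This is the bound on $\mathsf J$.

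Now let $\sigma\uparrow\sigma_0$. The minimizers of $\mathcal P_\sigma$ restricted to $(0,1]$ accumulate at global minimizers of $\mathcal P_{\sigma_0}$ below $1$. They are therefore eventually solutions of (3), and $\mathcal E_{\rm AMP}(\sigma)$ is at least their value of $M$. The global minimizers of $\mathcal P_\sigma$ accumulate at minimizers of $\mathcal P_{\sigma_0}$ above $1$. This gives the same bound on $\mathsf G$.

If $\rho=0$, use only $\lfloor e^{\delta/\rho'}\rfloor$ states and let $\rho'\downarrow0$ slowly. ∎

**Proof of Theorem 3.** Once $\delta$ exceeds the Lipschitz constant of Lemma 8, the map $\tau\mapsto\sigma^2+M(1/\tau)/\delta$ is a contraction. ∎

**Proof of Theorem 4.** For the lower bound, assume $\kappa<\infty$ and take the sources of Lemma 6. Suppose that some channels approximate them with accuracy at most $\epsilon$ along a subsequence. With $\theta=x/L$, Lemma 9 gives
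$$2\Delta(\theta)=\int_0^\theta\big(M(1-u)-M(1+u)\big)\,du\le(1+o(1))\big(5\sqrt d\,\theta^2+2\epsilon\theta\big).$$
Hence $x-1\le5\sqrt\kappa\,x^2+2\epsilon x$. Optimizing over $x$ gives the lower bound.

For the upper bound, let $U=X+Z/\sqrt\eta$ and $\tilde\imath=\frac1dI(X_1^d;U_1^d|\Upsilon_0)$. Birch's argument gives
$$h(U_1^d)-L\le h(U_1^d|\Upsilon_0)\le h(U_1^d|U_{-\infty}^0)\le h(U_1^d).$$
The third term is $d$ times the entropy rate, so $0\le i-\tilde\imath\le L/d$.

Normalize to $\eta=1$ and put $\theta=y/L$ with $y>0$ fixed. Concavity and Lemma 7 give, uniformly over $\mathcal S_K$,
$$\tilde M(1)\le\frac2\theta\big(\tilde\imath(1)-\tilde\imath(1-\theta)\big)\le M(1)+\frac y4+\frac{2L^2}{dy}+o(1).$$
The interval $[1,1+\theta]$ gives the corresponding lower estimate. Take $y=\sqrt{8/\kappa}$, or let $y\downarrow0$ if $\kappa=\infty$. ∎

**Proof of Corollary 5.** If $\tau\mapsto\tilde M(1/\tau)$ has Lipschitz constant less than $\delta$, the prediction is unique and continuous in $\sigma$.

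(a) For $d=1$ the Lipschitz constant is at most $3$, by [10] applied conditionally on $\mathsf V$. The quantity $B$ in (10) increases when $\delta$ decreases. So a source with $B>0$ at a large sampling ratio also has $B>0$, and hence a jump, at every smaller $\delta>1$.

(b) By Lemma 9 the prediction is continuous. By Theorem 2(a) the MMSE jumps by $(1-o(1))\sigma_0^2$. The prediction errs by at least half of this amount on one side of $\sigma_0$.

(c) By Theorem 4, (9) remains valid with $\tilde M(1+y/L)$ in place of $M(1+y/L)$, where $1+y/L$ now solves the equation of the block channel. The same argument applies. ∎

## Appendix A: Proof of Lemma 10

The hypotheses are invariant under translation, so assume $\mu=0$. The second derivative equals $\sum_{j,l}\mathbb E\,\partial_j\partial_l\Psi$. Each diagonal term equals $\mathbb E[(g_j^2-1)\Psi]$ and is at most $\omega$. It remains to bound the off-diagonal terms.

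*Discretization.* Let $\varepsilon$ be uniform on $\{\pm1\}^{Nr}$, divided into $N$ consecutive blocks of length $r$. Let $f(\varepsilon)$ be $\Psi$ evaluated at the block sums divided by $\sqrt r$. Write $D_{st}f$ for the mixed difference of $f$ in the letters $s$ and $t$. It depends only on the other letters. If $s$ and $t$ lie in different blocks $j$ and $l$, then
$$D_{st}f\ge0,\qquad D_{st}f=\tfrac4r\,\partial_j\partial_l\Psi+O(r^{-3/2}). \tag{11}$$

*The flipping rule.* To *raise* a word, find the letters at which its partial sums first reach $-1,-2,\dots$, and flip them to $+1$ in that order. *Lowering* is defined with the signs reversed.

Write the original word as $E_0(-)E_1(-)\cdots$, where each $E_i$ has nonnegative partial sums and total zero. Just before the $(p+1)$-st flip, the word is
$$E_0(+)E_1(+)\cdots(+)E_p(-)\cdots .$$
Every word with nonnegative partial sums has a unique representation $E_0(+)\cdots(+)E_p$. This gives the following fact.

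(F) A word with $-1$ in position $s$ occurs during raising, with the next flip at $s$, if and only if its partial sums before $s$ are nonnegative. In that case it arises from exactly one original word.

*Counting.* Fix a position $k$ and set $\varepsilon_k=+1$. Raise the word $\varepsilon_{k-1}\varepsilon_{k-2}\cdots\varepsilon_1$ and lower the word $\varepsilon_{k+1}\cdots\varepsilon_{Nr}$. The two sequences of intermediate words span a grid. A cell of the grid consists of a left flip at some $s$ and a right flip at some $t$, and it carries the corresponding value of $D_{st}f$.

Let $S_k^+$ be the sum of these values over the cells with $s$ and $t$ in different blocks. Define $S_k^-$ in the same way with all signs reversed.

For $s<t$, consider the walk $W_v=\varepsilon_{s+1}+\dots+\varepsilon_v$ for $s\le v<t$. By (F), a configuration of the letters other than $s,t$ occurs in a cell $(s,t)$ of the first grid exactly when
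$$W_v<W_k\ \text{ for } v<k,\qquad W_v\le W_k\ \text{ for } v>k.$$
This says that $k$ is the first maximizer of $W$. Such a configuration arises from exactly two values of $\varepsilon$, because $\varepsilon_k$ was overwritten. So it occurs with probability $\frac12\cdot2^{-(Nr-2)}$.

The first maximizer is unique, and it exceeds $s$ exactly when $\max W>0$. Summing over $k$, and arguing symmetrically for $S_k^-$, gives
$$\sum_k\mathbb E(S_k^++S_k^-)=\sum_{s<t}\mathbb E\Big[D_{st}f\cdot\frac{\mathbf 1\{\max W>0\}+\mathbf 1\{\min W<0\}}2\Big], \tag{12}$$
where $s$ and $t$ range over different blocks.

*Telescoping.* Let $j_0$ be the block containing $k$. On each side, the flips inside block $j_0$ come first.

The cells with $s$ inside block $j_0$ and $t$ outside it sum to a mixed difference in which one direction changes only coordinate $j_0$. That sum is at most $2\omega$. The same holds with $s$ and $t$ exchanged. Over both grids, such cells contribute at most $8\omega$.

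Let $a$ and $c$ be the original normalized block sums to the left and right of block $j_0$. Let $a^-\le a\le a^+$ and $c^-\le c\le c^+$ be their lowered and raised versions. The remaining cells sum to the mixed differences on
$$[a,a^+]\times[c^-,c]\qquad\text{and}\qquad[a^-,a]\times[c,c^+],$$
each with a fixed value of coordinate $j_0$. Making these two values equal costs at most $4\omega$.

The two rectangles are then two of the four parts of $[a^-,a^+]\times[c^-,c^+]$. All four mixed differences are nonnegative by hypothesis 1, and they total at most $L$ by hypothesis 3. Hence
$$S_k^++S_k^-\le L+12\omega.$$

*Conclusion.* Divide (12) by $r$ and let $r\to\infty$. Both indicators equal $1$ with probability tending to one as $t-s\to\infty$. By (11) and the central limit theorem,
$$4\sum_{j<l}\mathbb E\,\partial_j\partial_l\Psi\le N(L+12\omega).$$
Halving this and adding the diagonal terms proves the lemma. ∎

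## Appendix B: Proof of Lemma 8

It suffices to prove that $-I_n''(1)\le Cn\sqrt K\ln(2K)$. By scaling, the finite-$n$ MMSE functions are then uniformly Lipschitz in $1/\eta$. The lemma follows from (2) and the Arzelà–Ascoli theorem.

Let $p$ be the density of $U=X_1^n+Z$. Put $\xi_t=(Z_t^2-1)/2$ and $S=\sum_t\xi_t$. Differentiating the noise density twice in $\eta$ gives
$$-I_n''(1)=\tfrac n2+\mathbb E\big(\mathbb E[S|U]\big)^2+\mathbb E\big[(S^2-\tfrac n2)\ln p(U)\big].$$
The middle term is at most $n/2$. For the last term, write
$$S^2-\tfrac n2=\sum_t(\xi_t^2-\tfrac12)+2\sum_kQ_k,\qquad Q_k=\sum_{s\le k<t}\frac{\xi_s\xi_t}{t-s}.$$
Since $\partial_t\ln p=-\mathbb E[Z_t|U]$, the Gaussian Poincaré inequality in $Z_t$ gives $|\mathbb E[(\xi_t^2-\frac12)\ln p]|\le C$. It remains to show that
$$|\mathbb E[Q_k\ln p(U)]|\le C\sqrt K\ln(2K). \tag{13}$$

*Rounding the filter.* Use the subscripts $-$ and $+$ for the coordinates up to $k$ and after $k$. Let $\alpha$ be the posterior law of $\Upsilon_k$ given $U_-$. Put $\alpha^{(0)}=(1,\dots,1)$. For $j\ge1$, let $\alpha^{(j)}$ be $\alpha$ rounded up to multiples of $2^{-j}/K$.

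These vectors decrease to $\alpha^{(\infty)}=\alpha$, and $\alpha^{(j)}$ determines $\alpha^{(j-1)}$. For $j\ge1$, the entries of $\alpha^{(j)}$ sum to at most $1+2^{-j}$. Hence $\alpha^{(j)}$ takes at most $\binom{K(2^j+2)}{K}\le e^{3jK}$ values.

Set
$$\Gamma_j=\ln\sum_\upsilon\alpha^{(j)}_\upsilon\,p(U_+|\Upsilon_k=\upsilon),$$
so that $\ln p(U)=\ln p(U_-)+\Gamma_\infty$. We have $\Gamma_j\ge\Gamma_\infty$ and $\mathbb Ee^{\Gamma_j-\Gamma_\infty}=\mathbb E\sum_\upsilon\alpha_\upsilon^{(j)}$. Therefore
$$\|\Gamma_0-\Gamma_\infty\|_2\le C\ln(2K),\qquad\|\Gamma_j-\Gamma_\infty\|_2\le C2^{-j/2}\quad(j\ge1). \tag{14}$$
The variable $Q_k$ is orthogonal to functions of $U_-$ alone and to functions of $U_+$ alone. Thus
$$\mathbb E[Q_k\ln p]=\sum_{j\ge1}\mathbb E[Q_k(\Gamma_j-\Gamma_{j-1})]. \tag{15}$$

*Bounding each term.* Write $Q_k=\xi_-^TH\xi_+$ with $H_{st}=1/(t-s)$. The difference $\Gamma_j-\Gamma_{j-1}$ is a function of $(X,\alpha^{(j)},Z_+)$. Given these, $Q_k$ has mean $\bar\xi^TH\xi_+$, where $\bar\xi=\mathbb E[\xi_-|X,\alpha^{(j)}]$. This conditional mean has second moment $\frac12\mathbb E|H^T\bar\xi|^2$.

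Condition on $X$ and put $D=3jK$. For each value $a$ of $\alpha^{(j)}$, let $v_a$ be a unit vector in the direction of $H^T\bar\xi$. By Jensen's inequality,
$$\mathbb E|H^T\bar\xi|^2\le\mathbb E\max_a\,(Hv_a\cdot\xi_-)^2 .$$

Hilbert's inequality gives $|Hv_a|\le\pi$. The last $D$ coordinates of $\xi_-$ thus contribute at most $\pi\sqrt{D/2}$ to the $L^2$ norm of the maximum.

On the other coordinates, $|(Hv_a)_s|\le(k-s)^{-1/2}\le D^{-1/2}$. By Bernstein's inequality, their contribution for a fixed $a$ exceeds $u$ in absolute value with probability at most $2\exp(-c\min(u^2,u\sqrt D))$. A union bound over the at most $e^D$ values of $a$ gives $\mathbb E|H^T\bar\xi|^2\le CD$.

The $j$-th term of (15) is therefore at most $C\sqrt{jK}\,\|\Gamma_{j-1}-\Gamma_\infty\|_2$ in absolute value. Summing with (14) proves (13). ∎

## Appendix C: Proof of Proposition 1

We add one measurement at a time, as in [4], and interpolate along an adaptive path, as in [6]. Here $\delta$ stands for $m/n$, and constants may depend on the source, $\delta$ and $\sigma$.

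Let the data $\mathcal D_{k,s}$ consist of the first $k$ rows of $(\boldsymbol A,\boldsymbol Y)$ and the process $y_u=u\boldsymbol X+B_u$ for $u\le s$, where $B$ is a standard Brownian motion. Let $\hat X$ and $\Sigma$ be the posterior mean and covariance. Put
$$F(k,s)=\tfrac1nI(\boldsymbol X;\mathcal D_{k,s}),\qquad \mathcal M(k,s)=\tfrac1n\mathbb E\operatorname{tr}\Sigma.$$
Then $\partial_sF=\mathcal M/2$ and $\partial_s\mathcal M=-\frac1n\mathbb E\|\Sigma\|_F^2$ [20], [22].

The Gaussian upper bound on the information in one measurement gives
$$F(k+1,s)-F(k,s)=\frac1{2n}\ln\Big(1+\frac{\mathcal M}{\delta\sigma^2}\Big)-\frac{\epsilon(k,s)}n=\frac1m\min_\eta\Big\{\frac{\eta\mathcal M}2+\psi(\eta)\Big\}-\frac{\epsilon(k,s)}n, \tag{16}$$
where $\epsilon(k,s)$ is nonnegative and bounded.

*Step 1: $\max_k\int_0^{s_0}\epsilon(k,s)\,ds\to0$ for every $s_0$.* Define
$$\Lambda_s=\frac1n\ln\int\exp\Big(-\frac{|Y_1^k-A_1^kx|^2}{2\sigma^2}+y_s\cdot x-\frac s2|x|^2\Big)P_{\boldsymbol X}(dx).$$
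The signal and the moments of $\|\boldsymbol A\|$ are bounded. So the gradients of $\Lambda_s$ in $\boldsymbol X$ and in the standardized Gaussian variables have $L^2$ norm $O(n^{-1/2})$, uniformly in $\boldsymbol X$ in a bounded cube. The Poincaré inequality gives $\operatorname{Var}(\Lambda_s|\boldsymbol X)=O(1/n)$.

Changing $r$ coordinates of $\boldsymbol X$ changes $\mathbb E[\Lambda_s|\boldsymbol X]$ by at most $C\sqrt{r/n}$. For every $\gamma>0$, this function is therefore within $\gamma$ of a function that is $C'/(\gamma n)$-Lipschitz in Hamming distance. For a uniformly ergodic chain such as $(\Upsilon_t,X_t)$, a $1$-Lipschitz function of $n$ steps has variance $O(n)$ [23]. Hence $\mathbb E|\Lambda_s-\mathbb E\Lambda_s|\to0$, uniformly in $k$ and in bounded $s$.

By Itô's formula,
$$\Lambda_{s+u}-\Lambda_s=\frac1{2n}\int_s^{s+u}|\hat X_v|^2\,dv+O_{L^2}(n^{-1/2}).$$
Also $\mathbb E|\hat X_v-\hat X_s|^2=n(\mathcal M(k,s)-\mathcal M(k,v))$. So the mean absolute deviation of $|\hat X_s|^2/n$ is at most
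$$o(1)/u+C\sqrt{\mathcal M(k,s)-\mathcal M(k,s+u)}.$$
Its integral over $[0,s_0]$ is $o(1)/u+O(\sqrt u)$. Since $u$ is arbitrary, that integral tends to zero.

Let $e=\boldsymbol X-\hat X$, and let $e'$ be a conditionally independent copy. Then
$$|e|^2=|\boldsymbol X|^2-|\hat X|^2-2e\cdot\hat X,\qquad \mathbb E(e\cdot e')^2=\mathbb E\|\Sigma\|_F^2,\qquad \mathbb E(e\cdot\hat X)^2\le Cn\,\mathbb E\|\Sigma\|_F.$$
Moreover, $\int\mathbb E\|\Sigma\|_F^2\,ds=O(n)$, and $|\boldsymbol X|^2/n$ concentrates by the ergodic theorem. Hence
$$\varrho(k,s)=\mathbb E\big||e|^2/n-\mathcal M\big|+\mathbb E|e\cdot e'|/n$$
satisfies $\max_k\int_0^{s_0}\varrho\,ds\to0$.

Consider any sequence along which $\varrho\to0$ and $\mathcal M\to\mathcal M_\infty$. Let $a$ be the next row of $\boldsymbol A$, and let $\chi(t)$ be the characteristic function of $a\cdot e$ given $a$ and the data. Then
$$\mathbb E\chi(t)=\mathbb E\exp(-t^2|e|^2/2m),\qquad\mathbb E|\chi(t)|^2=\mathbb E\exp(-t^2|e-e'|^2/2m).$$
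So the conditional law of $a\cdot e$ converges weakly, in probability, to $\mathcal N(0,\mathcal M_\infty/\delta)$. Lower semicontinuity of mutual information and Fatou's lemma give $\epsilon\to0$. Since $\epsilon$ is bounded, Step 1 follows.

*Step 2: $F(m,s)\to f(s):=\min_\eta\{i(s+\eta)+\psi(\eta)\}$ for $s\ge0$.* Put $s_m=s$ and $s_k=s_{k+1}+\eta_k/m$.

For the upper bound, take $\eta_k\equiv\eta$. By (16) and concavity,
$$F(k+1,s_{k+1})\le F(k,s_k)+\frac{\psi(\eta)}m+\frac\eta{2m}\big(\mathcal M(k,s_{k+1})-\mathcal M(k,s_k)\big).$$
The last term has integral $O(m^{-2})$ over $s$.

For the lower bound, take the minimizer in (16), namely $\eta_k=(\sigma^2+\mathcal M(k,s_{k+1})/\delta)^{-1}$. Then
$$F(k+1,s_{k+1})\ge F(k,s_k)+\frac{\psi(\eta_k)}m-\frac{\epsilon(k,s_{k+1})}n.$$
Each map $s\mapsto s_k$ has derivative at least $1$, and $s_k\le s+\sigma^{-2}$. By Step 1, the sum of the error terms has vanishing integral over bounded sets of $s$.

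Sum both bounds over $k$, and use (2) and the convexity of $\psi$. This shows that $F(m,\cdot)-f$ has vanishing integral over every bounded interval. Both functions are uniformly Lipschitz, so the convergence is pointwise. The case $s=0$ is the first assertion of the proposition.

*Step 3: the MMSE.* Since $i$ is continuously differentiable, $2f'(0+)=\mathcal E_-(\sigma)$. Concavity gives
$$\liminf\mathcal M(m,0)\ge\mathcal E_-(\sigma),\qquad\limsup\mathcal M(m,s)\le\mathcal E_-(\sigma)\quad(s>0).$$

The least eigenvalue of $\boldsymbol A^T\boldsymbol A$ tends to $(1-\delta^{-1/2})^2>0$. So for $\sigma'>\sigma$ and small $s>0$, with probability tending to one,
$$\boldsymbol A^T\boldsymbol A/\sigma^2\succeq\boldsymbol A^T\boldsymbol A/\sigma'^2+sI.$$
On this event, the data at noise level $\sigma$ are at least as informative as the data at level $\sigma'$ together with the side channel. Thus $\limsup\mathcal M(m,0)\le\mathcal E_-(\sigma')$. Letting $\sigma'\downarrow\sigma$ gives the bound $\mathcal E_+(\sigma)$. ∎
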